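# The Price of Hubs in Learning Heavy-tailed Linear DAGs: A Minimax Transition at Tail Index One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to learn a linear directed acyclic graph (DAG) with independent non-Gaussian errors when in-degrees are bounded but hubs are allowed. No faithfulness, eigenvalue, depth or dependence-gap condition is imposed. Let the graph have $p$ nodes, in-degrees at most a fixed $d\ge2$ and out-degrees at most $\Delta\ge2$. Let the nonzero weights have moduli in $[\beta,\lambda]$, where $\beta\ge1/p$ is below a small constant and $1\le\lambda\le p$. For Student-$t$ errors with tail index $\theta<2$, the minimax sample size has order $\beta^{-\theta}\log p$ for the topological layers and $\Delta^{\max(\theta-1,0)}(\lambda/\beta)^{\theta}\log p$ for the DAG. Hubs therefore cost nothing when $\theta\le1$, but can force a sample size polynomial in $p$ when $\theta>1$. The same rates hold for unknown, node-specific error laws with tails at least this heavy and a bounded fractional moment. They follow from one formula in the truncated second moment of the errors, which also covers regular finite-variance laws. For a non-Gaussian error density with finite Fisher information and a fractional moment, we characterize exactly when $O(\log p)$ observations suffice, for fixed $d$, $\beta$ and $\lambda$, without an out-degree bound. The condition holds for Cauchy errors and fails whenever the mean is finite.

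*Key words and phrases:* Causal discovery, Darmois–Skitovich theorem, heavy tails, hub nodes, minimax sample size, topological layers.

## 1 Introduction

Linear structural causal models with independent non-Gaussian errors have identifiable DAGs (Shimizu et al., 2006). Financial networks, a common application, often combine heavy-tailed shocks with hub nodes that influence many others. This paper asks how the two features jointly determine the required sample size.

One line of work exploits the tails. Gnecco et al. (2021) estimate a causal order from the causal tail coefficient, and Bücher and Krali (2026) develop inference for this coefficient in fixed dimension. Zhou et al. (2027) propose TopHeat, which first reconstructs topological layers and then finds edges by conditional independence tests. Their guarantee is stated for a sample size more than quadratic in $p$, under lower bounds on population dependence gaps. Their experiments combine hub and scale-free graphs with Student-$t$ and Cauchy errors, and they prompted the present question. Shah et al. (2026) give a regression-based method that also permits infinite variance.

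A second line of work treats high dimensions under moment or light-tail conditions. It includes Wang and Drton (2020), who allow hubs, Zhao et al. (2022), and Oh et al. (2025), who obtain the rate $d\log(p/d)$ for sub-Gaussian errors. The closest result is due to Daskalakis et al. (2025). For Gaussian errors of equal variance, they remove condition number assumptions and find the sample complexity up to a factor $d$. They show that edge recovery depends on the largest sum of squared outgoing weights, whereas order recovery does not.

Our contributions concern linear models without hidden variables, and are threefold.

1. We give an algorithm that recovers the layers and the DAG for any compact family of non-Gaussian error laws with a bounded fractional moment. The laws may be unknown and differ across nodes, and the weights may have either sign.
2. For fixed in-degree, regular error densities and the parameter range in the abstract, we prove lower bounds that match simultaneously in $p$, $\Delta$, $\beta$, $\lambda$ and the error probability.
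3. The resulting formula has a transition at tail index one. For Student-$t$ errors and fixed $d\geq 2$, small $\beta$ and $\lambda\geq 1$, without an out-degree bound, the DAG needs order $\log p$ observations when $\theta\le1$. It needs order $p^{\theta-1}\log p$ when $1<\theta<2$, and order $p\log p$ when $\theta>2$. The layers need only order $\log p$ throughout.

The reason for the transition is that the children of a hub are noisy copies of it. A downstream node that adds them up becomes a proxy for the hub, with relative error of order $\Delta^{1/\theta-1}$ when $\theta<2$. An edge from the hub can then be absorbed into an edge from the proxy. Averaging stops helping at $\theta=1$, a fact familiar from portfolio diversification (Ibragimov, 2009). Our upper bound shows that no other obstruction exists, however deep or ill-conditioned the model is.

The rest of the paper is organized as follows. Section 2 introduces the model, Section 3 presents the method, and Section 4 states the upper and lower bounds. Section 5 contains a brief discussion. All proofs are in the Supplementary Material that follows it.

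## 2 Heavy-tailed linear DAGs

Let $\mathcal G$ be a DAG on $\mathcal V=\{1,\dots,p\}$, $p\ge2$. Write $\mathrm{pa}_j$ and $\mathrm{ch}_j$ for the parents and children of $j$, and $\mathrm{An}_j$ for $j$ together with its ancestors. We consider

$$X_j=\sum_{k\in \mathrm{pa}_j}\beta_{jk}X_k+\varepsilon_j,\qquad j\in\mathcal V,\tag{2.1}$$

with independent errors. Put $B=(\beta_{jk})$, $W=I-B$ and $\Pi=W^{-1}$. The $t$-th topological layer consists of the nodes whose longest directed path from a root has length $t$. The layers are determined by the ancestor relation.

**Assumption 1.** *In-degrees are at most $d$, and out-degrees are at most $\Delta$, where $1\le d,\Delta<p$. Every edge satisfies $\beta\le|\beta_{jk}|\le\lambda$, where $0<\beta\le1\le\lambda$.*

**Assumption 2.** *Up to an additive constant, each $\varepsilon_j$ has a law in a weakly compact family $\mathcal P$ that contains no Gaussian law and no point mass. For some $\nu\in(0,1]$ and $A\ge1$, every law in $\mathcal P$ satisfies $E|\varepsilon|^\nu\le A$.*

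Any single non-Gaussian, nondegenerate law with a fractional moment qualifies. So does

$$\mathcal P_\theta=\big\{\text{laws with } E|\varepsilon|^\nu\le A \text{ and } P(|\varepsilon|\ge y)\ge c_\theta y^{-\theta}\text{ for all }y\ge1\big\}.$$

Here $\nu<\theta$, and $A$ and $c_\theta>0$ are chosen so that the Student law $t_\theta$ belongs to $\mathcal P_\theta$. Members of this class need not be symmetric, continuous or regularly varying.

Let $\xi=\varepsilon-\varepsilon'$, where $\varepsilon'$ is an independent copy of $\varepsilon$. The rates are expressed through

$$H(u)=\inf_{\mathcal P}E\min(u^2\xi^2,1),\qquad \rho(x,\Delta)=\min_{m\in\{1,\dots,\Delta\}}mH(x/m).\tag{2.2}$$

The second quantity measures how well a signal of size $x$ can be hidden by spreading it over at most $\Delta$ independent errors.

We denote by $n_{\mathcal L}$ the smallest number of independent observations for which some estimator recovers the layers with probability at least $1-\delta$ in every model satisfying Assumptions 1 and 2. The number $n_{\mathcal G}$ is defined likewise for the DAG. Unless stated otherwise, $c$ and $K$ are positive constants that depend only on $\mathcal P$, $\nu$ and $A$, and may change between occurrences.

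## 3 Proposed method

### 3.1 A criterion for sink nodes

Let $Z=X-X'$ for an independent copy $X'$. Then $WZ=(\xi_1,\dots,\xi_p)^T$, where the $\xi_j$ are independent and have nonnegative characteristic functions. For linear forms $U,V$ in $Z$ and $\kappa>0$, define

$$\mu(U)=E(1-\cos U),\qquad C(U,V)=E\cos(U-V)-E\cos U\,E\cos V,$$

$$D(U,V)=\frac{|C(U,V)|}{\sqrt{\min\{\mu(U),\mu(V)\}+\kappa}}.\tag{3.1}$$

By symmetry, $D(U,V)=0$ when $U$ and $V$ are independent. The denominator gives rare large shocks their proper weight, without a choice of tail threshold.

A set $\mathcal S$ is *ancestral* if it contains the parents of its members. A *sink* of $\mathcal S$ is a member with no child in $\mathcal S$. A *candidate* in $\mathcal S$ is a pair $(j,b)$ with $j\in\mathcal S$ and $b\in\mathbb R^p$, where $b$ has at most $d$ nonzero entries, all indexed by $\mathcal S\setminus\{j\}$ and of modulus at least $\beta$. Its residual is $U=Z_j-b^TZ$.

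If $j$ is a sink of an ancestral set $\mathcal S$ and $b$ is its true weight vector, then $U=\xi_j$ is independent of $Z_{\mathcal S\setminus\{j\}}$. The following theorem is a stable converse. It uses the forms

$$V_l=W_{lj}U-\xi_l,\qquad l\in\{j\}\cup(\mathrm{ch}_j\cap\mathcal S).\tag{3.2}$$

The variable $Z_j$ cancels from $V_l$, so $V_l$ involves at most $2d$ coordinates of $Z$, all in $\mathcal S\setminus\{j\}$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $\mathcal S$ is ancestral, and $(j,b)$ is a candidate in $\mathcal S$. There are $c,K>0$ with the following property. If $\kappa\le\eta^2\le cH(\beta)$ and*

$$D(sU,tV_l)\le\eta\quad\text{for all } |s|\le\lambda,\ |t|\le1\text{ and all } l\text{ in (3.2)},$$

*then $j$ is a sink of $\mathcal S$. Moreover, $U-\xi_j=\sum_le_l\xi_l$ with*

$$\max_l|e_l|<\beta/2,\qquad \sum_lH(e_l)\le K\eta^2.$$

### 3.2 The algorithm

Given $2n$ observations and $\delta\in(0,1/2]$, form $n$ differences $Z^{(1)},\dots,Z^{(n)}$ of disjoint pairs. Set

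$$\kappa=\frac{d\log(np\lambda/\delta)}{n},\qquad M=(6Anp/\delta)^{1/\nu}.$$

Define $\widehat\mu$, $\widehat C$ and $\widehat D$ by replacing expectations in (3.1) with sample averages. Let $\mathcal F$ be the set of vectors $v$ with at most $2d$ nonzero entries and $\max_i|v^TZ^{(i)}|\le2\lambda M$. A candidate is *admissible* if its sample residuals are all bounded by $M$ in modulus. Its score is

$$Q(j,b;\mathcal S)=\sup\big\{\widehat D(sU,v^TZ):\ |s|\le\lambda,\ v\in\mathcal F,\ \mathrm{supp}(v)\subseteq\mathcal S\setminus\{j\}\big\}.$$

**Algorithm 1.** Start with $\mathcal S=\mathcal V$ and repeat the following steps until $\mathcal S$ is empty.

1. Choose an admissible candidate $(j,b)$ whose score is within $\sqrt\kappa$ of the infimum. If there is no admissible candidate, stop and report failure.
2. Set $\widehat\beta_{jk}=b_k$ for all $k$, and remove $j$ from $\mathcal S$.

The output $\widehat{\mathcal G}$ is the graph of the nonzero $\widehat\beta_{jk}$.

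The algorithm uses $d,\beta,\lambda,\nu$ and $A$, but not $\Delta$ or the error laws. For fixed $d$ it can be implemented with polynomially many operations, as shown in Section S2.

Several ingredients come from earlier work. Removing sinks by residual independence follows Peters et al. (2014), and characteristic function contrasts were used for independent component analysis by Chen and Bickel (2005). Checking a candidate against all small sets of other variables follows Misra et al. (2020), and building the minimum weight into the search follows Gao et al. (2023).

## 4 Statistical guarantees

We first give the upper bounds. Write $\Delta_k=\max(|\mathrm{ch}_k|,1)$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. There is $c>0$ such that, if $\kappa\le cH(\beta)$, the following statements hold together with probability at least $1-\delta$.*

*(i) $\widehat{\mathcal G}$ has the same ancestor relation as $\mathcal G$, and hence the same topological layers.*

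*(ii) For every node $k$ and every $x>0$ with $\kappa\le c\rho(x,\Delta_k)$, we have $\max_j|\widehat\beta_{jk}-\beta_{jk}|<\lambda x$.*

*In particular, $P(\widehat{\mathcal G}=\mathcal G)\ge1-\delta$ whenever $\kappa\le c\rho(\beta/\lambda,\Delta)$.*

Part (ii) shows that a hub affects the guarantee only for its own outgoing edges. For $\mathcal P_\theta$ with $\theta\le1$, it bounds the error of every weight by $K\lambda\kappa^{1/\theta}$. Up to logarithms, this is the fast rate known for autoregressions with infinite variance (Davis et al., 1992).

The lower bounds require some regularity of the errors. For a density $q$, let $\mathrm{Aff}(t)=\int\sqrt{q(y)q(y-t)}\,dy$.

**Assumption 3.** *(a) $1-\mathrm{Aff}(t)\le Kt^2$ for all $t$. (b) There is a concave nondecreasing $g$ on $[0,\infty)$, with $g(0)=0$, such that $-\log\mathrm{Aff}(t)\le g(t^2)$ for all $t$ and $Eg(u^2\xi^2)\le KE\min(u^2\xi^2,1)$ for $0<u\le1$.*

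Part (a) holds when $q$ has finite Fisher information. Both parts hold for every Student law, and for every positive density with finite variance and bounded $(\log q)''$; see Section S6.

**Theorem 3.** *Let $\mathcal P=\{q\}$ satisfy Assumptions 2 and 3(a). There are $c,\beta_0>0$ such that, for $\beta\le\beta_0$, $\lambda\ge1$, $2\le d,\Delta<p$ and $\delta\le0.01$,*

$$n_{\mathcal L}\ge\frac{c\log(p/\delta)}{H(\beta)},\qquad n_{\mathcal G}\ge\frac{c\log\{p/(\Delta\delta)\}}{\rho(\beta/\lambda,\Delta)}.$$

*If Assumption 3(b) also holds, then $n_{\mathcal G}\ge c\log(p/\delta)/\rho(\beta/\lambda,\Delta)$. These bounds remain true when all weights are positive and a causal order is known.*

Combining the two theorems gives the minimax sample sizes.

**Corollary 1.** *Let $\mathcal P$ be either $\mathcal P_\theta$ or a single density satisfying Assumptions 2 and 3. Fix $d\ge2$. Uniformly over $p>d$, $2\le\Delta<p$, $1/p\le\beta\le\beta_0$, $1\le\lambda\le p$ and $\delta\le0.01$,*

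$$n_{\mathcal L}\asymp\frac{\log(p/\delta)}{H(\beta)},\qquad n_{\mathcal G}\asymp\frac{\log(p/\delta)}{\rho(\beta/\lambda,\Delta)},$$

*with constants depending only on $d$ and the error class. For $\mathcal P_\theta$ and for $\{t_\theta\}$, the orders are given in Table 1.*

Table 1: Minimax sample sizes divided by $\log(p/\delta)$.

| Tail index | Topological layers | DAG |
|---|---|---|
| $0<\theta\le1$ | $\beta^{-\theta}$ | $(\lambda/\beta)^{\theta}$ |
| $1<\theta<2$ | $\beta^{-\theta}$ | $\Delta^{\theta-1}(\lambda/\beta)^{\theta}$ |
| $\theta=2$ | $\beta^{-2}/\log(e/\beta)$ | $\Delta(\lambda/\beta)^2/\log(e\Delta\lambda/\beta)$ |
| $\theta>2$ | $\beta^{-2}$ | $\Delta(\lambda/\beta)^2$ |

The last row also applies to the non-Gaussian finite-variance densities mentioned after Assumption 3. Its factor $\Delta\lambda^2$ agrees with the Gaussian finding of Daskalakis et al. (2025).

**Corollary 2.** *Let $\mathcal P=\{q\}$ satisfy Assumptions 2 and 3(a). Fix $d\ge2$, $\beta\le\beta_0$, $\lambda\ge1$ and $\delta\le0.01$, and leave the out-degree unrestricted. As $p\to\infty$, $n_{\mathcal G}=O(\log p)$ if and only if*

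$$\inf_{0<u\le1}H(u)/u>0.\tag{4.1}$$

*Otherwise $n_{\mathcal G}/\log p\to\infty$. Condition (4.1) holds if $P(|\varepsilon|\ge y)\ge c/y$ for large $y$, and fails if $E|\varepsilon|<\infty$.*

Thus, for such errors with a finite mean, a logarithmic guarantee for exact recovery must use something beyond these bounds on in-degree and weights. For Cauchy errors nothing more is needed.

## 5 Discussion

The two tasks separated by Zhou et al. (2027) have different statistical costs. In the setting of Corollary 1, hubs never make the layers harder to learn. They make the edges harder exactly when $\theta>1$.

Three limitations remain. Our upper bounds are linear in $d$, and we do not claim that this dependence is optimal. The exponent in the running time grows with $d$, so Algorithm 1 establishes what is attainable and is not meant as a fast procedure. Finally, the hard models contain a variable whose scale grows with $\Delta$. Classes with bounded marginal scales are smaller and may have different rates.

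# Supplementary Material

## S1 Definitions and basic inequalities

For a real random variable $Y$, put $h(Y)=E\min(Y^2,1)$ and $\varphi_Y(t)=E\cos(tY)$. A *linear form* is a linear combination of $\xi_1,\dots,\xi_p$. For a linear form, $\varphi_Y$ is the characteristic function and takes values in $[0,1]$.

The function $H$ is even and nondecreasing on $[0,\infty)$. It satisfies $H(su)\le s^2H(u)$ for $s\ge1$, and $H(u)\to0$ as $u\to0$. Compactness of $\mathcal P$ gives $h_0:=H(1)\in(0,1]$. Hence $H(u)\ge h_0u^2$ for $|u|\le1$.

**Lemma 1.** *(a) We have $\mu(tY)\le2h(Y)$ for $|t|\le1$, and $h(Y)\le7\int_0^1\mu(tY)\,dt$. If $\omega$ is a smooth probability density with compact support in $(0,1)$, then $h(Y)\le K_\omega\int\mu(tY)\omega(t)\,dt$.*

*(b) If $Y=\sum_le_l\xi_l$ and $h(Y)\le1/4$, then $\sum_lH(e_l)\le28h(Y)$.*

*(c) If $\sum_{l=0}^{\Delta}|e_l|\ge x>0$ and $\Delta\geq1$, then $\sum_{l=0}^{\Delta}H(e_l)\ge\rho(x,\Delta)/64$.*

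**Proof of Lemma 1:** For (a), use $1-\cos y\le2\min(y^2,1)$ and $1-(\sin y)/y\ge\min(y^2,1)/7$. The function $y\mapsto\int(1-\cos ty)\omega(t)\,dt$ is continuous, is positive for $y\ne0$, has exact order $y^2$ at zero, and tends to one at infinity. This gives the last claim in (a).

For (b), part (a) gives $\varphi_Y(t)\ge1/2$ on $[0,1]$. By independence,

$$\sum_l\mu(te_l\xi_l)\le-\sum_l\log\varphi_{\xi_l}(te_l)=-\log\varphi_Y(t)\le2\mu(tY)\le4h(Y).$$

Integrate over $[0,1]$ and apply (a).

For (c), monotonicity allows us to assume $\sum_l|e_l|=x$. The terms with $|e_l|\ge x/(4\Delta)$ sum to at least $x/2$. For such a term $u=|e_l|$, take $m=\min(\lceil x/u\rceil,\Delta)$. Then $x/m\le4u$ and $m\le2x/u$, so

$$H(u)\ge\frac{H(x/m)}{16}\ge\frac{\rho(x,\Delta)}{16m}\ge\frac{\rho(x,\Delta)\,u}{32x}.$$

Summing over these terms completes the proof. ■

## S2 Computation

We count arithmetic operations and evaluations of elementary functions at unit cost, and assume $\kappa\le1$. If every sample value of $U$ and $V$ changes by at most $\epsilon$, then $\widehat D(U,V)$ changes by at most $K\kappa^{-3/2}\epsilon$. It therefore suffices to search over finite sets that approximate all the relevant sample values within $c\kappa^2$.

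Fix a support of size at most $2d$, and consider the corresponding columns of the data matrix. Restrict to a basis of these columns and choose a square submatrix of maximal absolute determinant. By Cramer's rule, every row is a combination of the chosen rows with coefficients in $[-1,1]$.

Divide the vectors in $\mathcal F$ with this support into cells by locating their values at the chosen rows on a grid of mesh $c\kappa^2/(d\lambda)$. Do the same for the admissible residuals, also fixing the signs of $b$. Each cell is a polyhedron in at most $2d$ variables, and linear programming finds a point in it if one exists. Two forms in one cell differ by at most $2c\kappa^2/\lambda$ at every observation.

Using these points, and a grid of mesh $c\kappa^2/M$ for $s$, carries out Step 1 to the required accuracy. The whole algorithm takes at most $(np\lambda/\delta)^{Kd}$ operations.

## S3 Proof of Theorem 1

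We first show that one error cannot be split into two nearly independent linear forms unless one of them is nearly zero. Step 2 below adapts the classical differencing proof of the Darmois–Skitovich theorem (Kagan et al., 1973). Step 3 converts it into a bound of the sharp order.

**Lemma 2.** *There are $\eta_0,K_0>0$, depending only on $\mathcal P$, with the following property. Let $U$ be a linear form and $V=U-\xi_l$ for some $l$. If $\sqrt\kappa\le\eta\le\eta_0$ and $D(sU,tV)\le\eta$ for all $|s|,|t|\le1$, then*

$$\min\{h(U),h(V)\}\le K_0\eta^2.$$

**Proof of Lemma 2:** Write $\xi=\xi_l$ and $\varphi=\varphi_\xi$. Decompose

$$U=\alpha\xi+R,\qquad V=-\gamma\xi+R,\qquad\alpha+\gamma=1,$$

where $R$ is a linear form in the other errors. Exchanging $U$ and $V$ and replacing $\xi$ by $-\xi$ exchanges $\alpha$ and $\gamma$. We may thus assume $\alpha\ge1/2$, so that $|\gamma|\le\alpha$. We will bound $h(V)$.

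*Step 1: Taking logarithms.* By compactness, there is $t_0\in(0,1/2]$ such that $1-\varphi(t)\le h_0/20$ for $|t|\le2t_0$ and every law in $\mathcal P$. Take $\eta_0\le h_0/40$. Then $|C(sU,tV)|\le2\eta\le h_0/20$.

Since $C(tU,tV)=\varphi(t)-\varphi_U(t)\varphi_V(t)$, we obtain

$$\varphi_U(t)\varphi_V(t)\ge1-h_0/10,\qquad|t|\le t_0.$$

All characteristic functions involved lie in $[0,1]$, so the same lower bound holds for $\varphi_U(t)$, $\varphi_V(t)$ and $\varphi(\alpha t)$. Lemma 1(a) gives $h(t_0\alpha\xi)\le0.7h_0<H(1)$. Hence $\alpha<1/t_0$.

For $|s|,|t|\le t_0$, both $\varphi_U(s)\varphi_V(t)$ and

$$E\cos(sU-tV)=\varphi(\alpha s+\gamma t)\varphi_R(s-t)$$

are at least $3/4$. Put $\psi=-\log\varphi$ and $\psi_R=-\log\varphi_R$. The logarithm of the ratio of these two quantities is

$$\Lambda(s,t)=\psi(\alpha s+\gamma t)+\psi_R(s-t)-\psi(\alpha s)-\psi(\gamma t)-\psi_R(s)-\psi_R(t).$$

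The hypothesis and Lemma 1(a) yield

$$|\Lambda(s,t)|\le2|C(sU,tV)|\le3\zeta,\qquad\zeta:=\eta\sqrt{h(V)+\kappa}.\tag{S3.1}$$

*Step 2: Bounding $\gamma$.* Let $I_0=(-t_0/4,t_0/4)$. For no law in $\mathcal P$ is $\psi$ a polynomial of degree at most two on $I_0$. Otherwise $\psi(t)=\sigma^2t^2/2$ there, and $\xi$ has the moments, and hence the law, of $N(0,\sigma^2)$. By Cramér's decomposition theorem, $\varepsilon$ would be Gaussian or constant.

Each law therefore admits $\chi\in C_c^\infty(I_0)$ with $\int\psi\chi'''\ne0$. This integral is weakly continuous in the law. By compactness, there is a finite collection of such functions such that every law satisfies $|\int\psi\chi'''|\ge c$ for one of them. Fix that $\chi$.

Let $\chi_0$ be a fixed smooth probability density with compact support in $(-t_0/2,t_0/2)$, and set

$$\Omega(s,t)=\chi(\alpha s+\gamma t)\chi_0(t),\qquad\mathcal D=\partial_s\partial_t(\partial_s+\partial_t).$$

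Because $\alpha\ge1/2$ and $|\gamma|\le\alpha$, the support of $\Omega$ lies in $[-t_0,t_0]^2$. Because $\alpha<1/t_0$, we have $|\mathcal D\Omega|\le K$.

Any continuous function of $s$ alone, $t$ alone or $s-t$ alone integrates to zero against $\mathcal D\Omega$. Only the first term of $\Lambda$ remains. In the coordinates $(y,t)$ with $y=\alpha s+\gamma t$,

$$\mathcal D=\alpha\partial_y(\gamma\partial_y+\partial_t)(\partial_y+\partial_t),\qquad ds\,dt=dy\,dt/\alpha.$$

Terms containing a derivative of $\chi_0$ integrate to zero in $t$. Consequently,

$$\iint\Lambda\,\mathcal D\Omega\,ds\,dt=\gamma\int\psi\chi'''.$$

Together with (S3.1), this gives $|\gamma|\le K\zeta$. Since $\zeta\le2\eta$, decreasing $\eta_0$ ensures $|\gamma|\le1/2$.

*Step 3: Bounding $h(V)$.* On the diagonal,

$$\Lambda(t,t)=\psi(t)-\psi(\alpha t)-\psi(\gamma t)-2\psi_R(t).$$

As $\psi_R\ge0$, it follows that for $|t|\le t_0$,

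$$\mu(tV)\le-\log\varphi_V(t)=\psi(\gamma t)+\psi_R(t)\le\psi(t)-\psi(\alpha t)+3\zeta.$$

Fix a smooth probability density $\omega$ with compact support in $(t_0/2,t_0)$. The function $\psi$ is uniformly bounded on $[0,2t_0]$, and $\alpha\in[1/2,3/2]$. Hence

$$\Big|\int\{\psi(t)-\psi(\alpha t)\}\omega(t)\,dt\Big|=\Big|\int\psi(t)\{\omega(t)-\alpha^{-1}\omega(t/\alpha)\}\,dt\Big|\le K|\gamma|\le K\zeta.$$

Lemma 1(a) now gives $h(V)\le K\zeta\le K\eta\sqrt{h(V)+\eta^2}$. Solving this inequality gives $h(V)\le K_0\eta^2$. ■

**Proof of Theorem 1:** By Lemma 1(b) and $H(\beta/2)\ge H(\beta)/4$, every linear form $Y$ having a coefficient of modulus at least $\beta/2$ satisfies

$$h(Y)\ge H(\beta)/112.\tag{S3.2}$$

Choose $c$ so small that $\eta\le\eta_0$ and $K_0\eta^2<H(\beta)/112$. Since $|W_{lj}|\le\lambda$, Lemma 2 applies to $W_{lj}U$ and $V_l$ for each $l$ in (3.2). It gives

$$\min\{h(W_{lj}U),h(V_l)\}\le K_0\eta^2<H(\beta)/112.\tag{S3.3}$$

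Choose a node $k\in\{j\}\cup\mathrm{supp}(b)$ that has no descendant in this set. The coefficient of $\xi_k$ in $U$ is $1$ or $-b_k$, so $U$ satisfies (S3.2). Taking $l=j$ in (S3.3) therefore gives $h(U-\xi_j)\le K_0\eta^2$. By (S3.2), $\max_l|e_l|<\beta/2$. By Lemma 1(b), $\sum_lH(e_l)\le28K_0\eta^2$.

In particular, the coefficient of $\xi_j$ in $U$ is $1+e_j\ge1/2$. Suppose that $j$ has a child $l\in\mathcal S$. The coefficient of $\xi_j$ in both $W_{lj}U$ and $V_l$ is $-\beta_{lj}(1+e_j)$, whose modulus is at least $\beta/2$. Both forms then satisfy (S3.2), which contradicts (S3.3). Thus $j$ is a sink. ■

## S4 Proof of Theorem 2

We first establish a uniform deviation bound whose constants do not depend on $\Pi$.

**Lemma 3.** *If $\kappa\le c$, then with probability at least $1-\delta$ we have $\max_{i,l}|\xi_l^{(i)}|\le M$ and, for all $U=u^TZ$ and $V=v^TZ$ with $u,v\in\mathcal F$,*

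$$\widehat D(U,V)\le K\{D(U,V)+\sqrt\kappa\},\qquad D(U,V)\le K\{\widehat D(U,V)+\sqrt\kappa\}.\tag{S4.1}$$

**Proof of Lemma 3:** Since $E|\xi_l|^\nu\le2A$, Markov's inequality gives $\max_{i,l}|\xi_l^{(i)}|\le M$ with probability at least $1-\delta/3$.

Next, we place the random set $\mathcal F$ inside a deterministic set. Write $\|v\|_*=\|\Pi^Tv\|_\infty$, the largest modulus of a coefficient of $v^TZ$ as a linear form in the errors. Since $h(\xi_l)\ge h_0$, there is $c_0>0$ with $P(|\xi_l|>c_0)\ge c_0$ for all $l$. If $\|v\|_*>R_0:=2\lambda M/c_0$, then independence and symmetry give

$$P(|v^TZ|>2\lambda M)\ge c_0/2.$$

For a fixed support of size at most $2d$, the sets $\{z:|v^Tz|>2\lambda M\}$ have VC dimension $O(d)$. Apply the inequality of Vapnik and Chervonenkis (1971) and a union bound over supports. With probability at least $1-\delta/3$, the empirical and true probabilities of all these sets differ by at most $K\sqrt\kappa<c_0/2$. On this event, $\mathcal F$ is contained in the set $\mathcal F_0$ of $2d$-sparse vectors with $\|v\|_*\le R_0$.

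Put $\epsilon=1/(npM)$. For each support, $\mathcal F_0$ is a ball in a normed space of dimension at most $2d$, so it has an $\epsilon$-net of size at most $(3R_0/\epsilon)^{2d}$. The union of these nets has log-cardinality at most $Kn\kappa$. If $\|v-v'\|_*\le\epsilon$, then on the first event

$$\max_i|(v-v')^TZ^{(i)}|\le1/n,\qquad E\min\{|(v-v')^TZ|,1\}\le2Ap\epsilon^\nu\le1/n.$$

Passing to the net therefore changes $\mu,\widehat\mu,C$ and $\widehat C$ by at most $K/n\le K\kappa$.

For $U,V$ from the net, put $\mu_*=\min\{\mu(U),\mu(V)\}$ and

$$G=\mathrm{Re}\{(1-e^{\mathrm iU})(1-e^{-\mathrm iV})\}.$$

Then $C(U,V)=EG-\mu(U)\mu(V)$, and the same identity holds for sample averages. Moreover, $|G|\le4$, $EG^2\le8\mu_*$ and $E(1-\cos U)^2\le2\mu(U)$. Bernstein's inequality and a union bound show that, with probability at least $1-\delta/3$, all such pairs satisfy

$$|\widehat EG-EG|\le K\sqrt{\kappa(\mu_*+\kappa)},\qquad|\widehat\mu(U)-\mu(U)|\le K\sqrt{\kappa\{\mu(U)+\kappa\}},$$

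where $\widehat E$ denotes the sample average.

If, say, $\mu(U)=\mu_*$, then

$$|\widehat\mu(U)\widehat\mu(V)-\mu(U)\mu(V)|\le2|\widehat\mu(U)-\mu(U)|+\mu_*|\widehat\mu(V)-\mu(V)|\le K\sqrt{\kappa(\mu_*+\kappa)}.$$

Hence $|\widehat C-C|\le K\sqrt{\kappa(\mu_*+\kappa)}$ and $\widehat\mu+\kappa\asymp\mu+\kappa$. These bounds extend from the net to $\mathcal F_0$, and they imply (S4.1). ■

**Proof of Theorem 2:** We work on the event of Lemma 3, and show by induction that $\mathcal S$ remains ancestral.

Suppose that it is ancestral and nonempty. A true sink with its true weights is an admissible candidate. Its residual is independent of $Z_{\mathcal S\setminus\{j\}}$, so its score is at most $K\sqrt\kappa$ by (S4.1). The selected candidate $(j,b)$ therefore also has score at most $K\sqrt\kappa$.

For this candidate, the sample values of each $V_l$ in (3.2) are bounded by $\lambda M+M\le2\lambda M$. The coefficient vectors of $sU$ and $tV_l$ thus belong to $\mathcal F$ for $|s|\le\lambda$ and $|t|\le1$. By (S4.1), the hypothesis of Theorem 1 holds with $\eta=K\sqrt\kappa$, provided that $c$ is small enough. Hence $j$ is a sink, and $\mathcal S\setminus\{j\}$ is ancestral.

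Let $v_k=\beta_{jk}-b_k$. Then $U-\xi_j=v^TZ=\sum_le_l\xi_l$, and Theorem 1 gives

$$v=W^Te,\qquad\max_l|e_l|<\beta/2,\qquad\sum_lH(e_l)\le K_1\kappa.\tag{S4.2}$$

For (i), put $F=\mathrm{pa}_j\cup\mathrm{supp}(b)$. If $l\in F$ has no descendant in $F$, then $e_l=v_l$, so $|v_l|<\beta$. A node belonging to exactly one of $\mathrm{pa}_j$ and $\mathrm{supp}(b)$ has $|v_l|\ge\beta$. Hence $l$ belongs to both. Every member of $F$ lies in $\mathrm{An}_l$ for some such $l$, and so

$$\bigcup_{l\in\mathrm{pa}_j}\mathrm{An}_l=\bigcup_{l\in\mathrm{supp}(b)}\mathrm{An}_l.$$

The reverse removal order is a topological order of both graphs. Induction along it proves (i).

For (ii), the first identity in (S4.2) reads

$$v_k=e_k-\sum_{l\in\mathrm{ch}_k}\beta_{lk}e_l.$$

If $|v_k|\ge\lambda x$, then $\sum_{l\in\{k\}\cup\mathrm{ch}_k}|e_l|\ge x$. Lemma 1(c) and (S4.2) give $\rho(x,\Delta_k)\le64K_1\kappa$. This contradicts $\kappa\le c\rho(x,\Delta_k)$ when $c<1/(64K_1)$.

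Finally, $\rho(\beta/\lambda,\Delta)\le H(\beta)$, and $\rho$ is nonincreasing in its second argument. Taking $x=\beta/\lambda$ in (ii) gives $|\widehat\beta_{jk}-\beta_{jk}|<\beta$ for all $j,k$. Nonzero entries of both matrices have modulus at least $\beta$, so their supports agree. ■

## S5 Proof of Theorem 3

We begin with a lemma that centers sums of errors without requiring a mean.

**Lemma 4.** *Let $N$ be a sum of $r$ independent variables with density $q$, and let $g$ be concave and nondecreasing on $[0,\infty)$ with $g(0)=0$. For each $u>0$, there is a constant $\tau$ such that $Eg\{(uN-\tau)^2\}\le rEg(u^2\xi^2)$.*

**Proof of Lemma 4:** For an independent copy $N'$, the difference $N-N'$ is a sum of $r$ independent copies $\xi_i$ of the symmetric variable $\xi$. Condition on their absolute values and apply Jensen's inequality. Since $g$ is subadditive,

$$Eg\{u^2(N-N')^2\}\le Eg\Big(u^2\sum_i\xi_i^2\Big)\le rEg(u^2\xi^2).$$

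Some value $\tau$ of $uN'$ does at least as well as the average. ■

**Proof of Theorem 3:** Take $\beta_0\le1/2$, and write $x=\beta/\lambda$ and $\rho=\rho(x,\Delta)$. Let $m_0$ attain the minimum in (2.2), and put $m=\min\{m_0,\max(1,\lfloor\Delta/3\rfloor)\}$. Then $m\ge m_0/5$, $2m\le\Delta$ and $3m\le p$. Moreover,

$$mH(x/m)\le m(m_0/m)^2H(x/m_0)\le5\rho.$$

*Construction.* A block consists of a root $O$, its $m$ children $P_i$, the partial sums $J_2,\dots,J_m$, and $m$ targets. Each occurrence of $\varepsilon$ below is a new independent error with density $q$. Set

$$O=\varepsilon,\qquad P_i=\lambda O+\varepsilon,\qquad J_i=J_{i-1}+P_i+\varepsilon\quad(i\ge2),$$

where $J_1$ denotes the node $P_1$. Thus $J_m=m\lambda O+N$, where $N$ is a sum of $2m-1$ errors. Each target $Y$ is in one of two states:

$$\text{state }0:\ Y=(\beta+x/m)J_m+\varepsilon,\qquad\text{state }1:\ Y=\beta J_m+\beta O+\tau+\varepsilon.$$

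The two regression functions differ by

$$T=(x/m)N-\tau.$$

A block has $3m$ nodes, in-degrees at most two and out-degrees at most $2m$. All its weights lie in $[\beta,\lambda]$. Take $L=\lfloor p/(3m)\rfloor$ independent blocks, and leave the remaining nodes isolated. Every assignment of states satisfies Assumptions 1 and 2. All assignments share a causal order, and the DAG determines the states.

*Reduction to testing.* Give the states independent uniform priors, and suppose that an estimator based on $n$ observations succeeds with probability at least $1-\delta$ in every model. Condition on the observations of all nodes other than the targets. Their law does not depend on the states, and given them the testing problems for different targets are independent.

Within a block, each of these problems has Hellinger affinity $\mathsf A=\prod_{i=1}^n\mathrm{Aff}(T^{(i)})$. By Le Cam's inequality $\int\min(f_0,f_1)\ge\frac12(\int\sqrt{f_0f_1})^2$, its Bayes error is at least $\mathsf A^2/4$. The blocks are independent, so

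$$1-\delta\le\big\{E(1-\mathsf A^2/4)^m\big\}^L.\tag{S5.1}$$

*The bound under Assumption 3(a).* Choose $\tau$ by Lemma 4 with $g(y)=\min(y,1)$. Then

$$E\{1-\mathrm{Aff}(T)\}\le K(2m-1)H(x/m)\le K_2\rho.$$

Since $\rho\le H(\beta)$, we can choose $\beta_0$ so that $K_2\rho\le1/2$. Hence $E\mathsf A\ge e^{-2K_2n\rho}$. By (S5.1) and Jensen's inequality,

$$1-\delta\le\{1-(E\mathsf A)^2/4\}^L\le\exp(-Le^{-4K_2n\rho}/4).$$

It follows that $Le^{-4K_2n\rho}\le8\delta$. As $L/\delta\ge100$,

$$4K_2n\rho\ge\log\{L/(8\delta)\}\ge\tfrac12\log(L/\delta).\tag{S5.2}$$

Also $L/\delta\ge p/(6\Delta\delta)$, so $(L/\delta)^2\ge p/(\Delta\delta)$. This proves the first bound on $n_{\mathcal G}$.

*The bound under Assumption 3(b).* Now choose $\tau$ by Lemma 4 with the function $g$ of that assumption. Then $E(-\log\mathsf A)\le K_3n\rho$. By Markov's inequality, $\mathsf A\ge e^{-2K_3n\rho}$ with probability at least $1/2$. Therefore (S5.1) gives

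$$0.99\le\tfrac12+\tfrac12\exp(-me^{-4K_3n\rho}/4),$$

which implies $4K_3n\rho\ge\log m$. Combining this with (S5.2) and $Lm\ge p/6$ gives $n\rho\ge c\log(p/\delta)$.

*The bound for the layers.* Use $L=\lfloor p/2\rfloor$ blocks, each with a root $O$ and one target. The two states are $Y=\varepsilon$ and $Y=\beta O-\tau+\varepsilon$. The layers determine the states, and the regression functions differ by $T=\beta O-\tau$. Lemma 4 gives a $\tau$ with $E\{1-\mathrm{Aff}(T)\}\le KH(\beta)$. The derivation of (S5.2) then yields $nH(\beta)\ge c\log(p/\delta)$. ■

## S6 Proof of Corollaries 1 and 2

We first verify the examples.

The class $\mathcal P_\theta$ is tight. It is weakly closed by Fatou's lemma and the portmanteau theorem, and it contains no Gaussian law or point mass. Uniformly over it, $P(|\xi|>y)\ge cy^{-\theta}$ for $y\ge1$, because $\varepsilon'$ is uniformly bounded with probability at least $1/2$. For $t_\theta$, the reverse inequality also holds, with another constant. Since

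$$E\min(u^2\xi^2,1)=2u^2\int_0^{1/u}yP(|\xi|>y)\,dy,$$

both $\mathcal P_\theta$ and $\{t_\theta\}$ satisfy, for $0<u\le1$,

$$H(u)\asymp\begin{cases}u^\theta,&\theta<2,\\u^2\log(e/u),&\theta=2,\\u^2,&\theta>2.\end{cases}\tag{S6.1}$$

Finite Fisher information $\mathcal I$ gives $1-\mathrm{Aff}(t)\le\mathcal It^2/8$, which is Assumption 3(a). For $t_\theta$, integrating over $y\in[0,1]$ also gives $\mathrm{Aff}(t)\ge c(1+|t|)^{-(\theta+1)/2}$. Hence $-\log\mathrm{Aff}(t)\le K\log(1+t^2)$. Furthermore,

$$E\log(1+u^2\xi^2)\le H(u)+E\{\log(1+u^2\xi^2)\mathbf 1(|u\xi|>1)\}\le H(u)+Ku^\theta\le KH(u).$$

Thus Assumption 3(b) holds with $g(y)=K\log(1+y)$.

If $q$ has finite variance and $|(\log q)''|\le K$, then $\sqrt{q(y+t/2)q(y-t/2)}\ge q(y)e^{-Kt^2/8}$. Assumption 3 then holds with $g(y)=Ky/8$, and $H(u)\asymp u^2$.

**Proof of Corollary 1:** The lower bounds follow from Theorem 3. For $\mathcal P_\theta$, apply that theorem to the subclass $\{t_\theta\}$ and use (S6.1).

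For the upper bounds, the parameter restrictions give

$$H(\beta)\ge\rho(\beta/\lambda,\Delta)\ge h_0(\beta/\lambda)^2/\Delta\ge h_0p^{-5}.$$

Let $r$ be either $H(\beta)$ or $\rho(\beta/\lambda,\Delta)$, and take $n=\lceil K_4d\log(p/\delta)/r\rceil$ with $K_4\geq1$. Then $\log(np\lambda/\delta)\le K\{\log K_4+\log(p/\delta)\}$. Hence $\kappa\le cr$ for a sufficiently large constant $K_4$, and Theorem 2 applies.

By (S6.1), the minimum in (2.2) is attained, up to constants, at $m=1$ when $\theta\le1$ and at $m=\Delta$ when $\theta>1$. This gives Table 1. ■

**Proof of Corollary 2:** Put $x=\beta/\lambda$. Under (4.1), $\rho(x,\Delta)\ge x\inf_{0<u\le1}H(u)/u$ for every $\Delta$. Theorem 2 then gives $n_{\mathcal G}=O(\log p)$.

Suppose that (4.1) fails. Since $H(u)\ge h_0u^2$, the ratio $H(u)/u$ tends to zero along a sequence $u\to0$. Taking $m=\lceil x/u\rceil$ along this sequence gives $mH(x/m)\le2xH(u)/u\to0$. Thus $\rho(x,\Delta)\to0$ as $\Delta\to\infty$. Apply Theorem 3 to the subclass with $\Delta=\lfloor\sqrt p\rfloor$ to obtain

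$$\frac{n_{\mathcal G}}{\log p}\ge\frac{c}{\rho(x,\lfloor\sqrt p\rfloor)}\to\infty.$$

Finally, $H(u)\ge P(|\xi|\ge1/u)$, so the stated tail bound implies (4.1). If $E|\varepsilon|<\infty$, then $H(u)/u=E\min(u\xi^2,1/u)\to0$ by dominated convergence, because the integrand is at most $|\xi|$. ■
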